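\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\one}{\mathbf 1}

\title{When Does Policy Optimization with\\ Conditional Flow Matching Ratios Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-process reinforcement learning trains a flow model by using differences of conditional flow matching (CFM) losses in place of log-likelihood ratios. The substitution can be exact for perfectly fitted models, but one update generally destroys the fit. From then on the model trains on its own samples with a biased ratio. We give a convergence theory for this feedback loop, with no smoothness assumption and no dependence on the dimension. For the standard stochastic sampler, adding a large enough constant to the advantage makes the iteration converge globally. Within $K$ rounds it is $O((1+V_0)/\sqrt K)$-competitive with every policy on which the initial model has excess CFM loss $V_0$. The bound tolerates regression error, extends to Markov decision processes, and also controls the likelihood residual. With the usual centered advantages and pretraining error $\delta$, the iteration follows exact-likelihood training for a time of order $\log(1/\delta)$. This horizon is sharp: afterwards it can stall for arbitrarily long. For deterministic samplers, moving the proximal penalty onto the sampler's trajectories makes the update exact. \textbf{Thus the CFM ratio can be inaccurate and still give the global guarantees of likelihood-based policy optimization.}
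\end{abstract}

\begin{table}[htbp]
\centering\small
\caption{Guarantees for training with CFM ratios. Advantages lie in $[-1,1]$, $\lambda$ is the constant added to them, $\eta$ is the step size, and $k$ counts rounds.}
\label{tab:summary}
\begin{tabularx}{\textwidth}{lXXX}
\toprule
&\multicolumn{2}{c}{\textbf{Stochastic sampler}}&\textbf{Deterministic sampler}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-4}
&\textbf{Shifted advantage}&\textbf{Centered advantage}&\textbf{Trajectory penalty}\\
\midrule
\textbf{What holds}
&Global convergence, even from a poorly fitted model (Theorems~\ref{thm:global}, \ref{thm:last}).
&Tracks exact training while $\eta k\lesssim\log(1/\delta)$ (Theorem~\ref{thm:track}).
&Reproduces the exact-likelihood update (Theorem~\ref{thm:ode}).\\
\addlinespace
\textbf{Scope}
&No such guarantee is possible for $\lambda<1$ (Theorem~\ref{thm:stall}).
&Can then stall for arbitrarily long (Theorem~\ref{thm:stall}).
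&Needs a positivity condition, which is automatic for $\lambda\ge1$.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Introduction}

Policy optimization is built on likelihood ratios, and flow models do not provide them cheaply. Forward-process methods avoid the cost. They draw samples from the current model, add fresh noise, and weight the CFM loss of each sample by its advantage~\cite{fpo,awm,nft}. These methods work well in image generation and in control.

Han, Sun and Lin~\cite{han} showed that the ratio implicit in this procedure is biased. They decomposed the negative log-likelihood (NLL) into a CFM term and residuals, and proved that the residuals need not cancel during or after on-policy training. They also observed runs that reach high reward with log-ratio errors above $10^3$. Their analysis gives neither an optimization guarantee nor a bound on the residuals, and they pose the control of residuals in on-policy algorithms as an open problem. The underlying question is the following.

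\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\emph{If a flow model is trained repeatedly on its own samples with a biased CFM ratio, does it reach the policies that exact likelihoods would reach?}}}
\end{center}

The obstacle is feedback. Call a model \emph{calibrated} if it is the CFM optimum for the law that it generates. For a calibrated model, the update is a conditional covariance that tilts the law toward high reward. For any other model, the update also multiplies the calibration error by a state-dependent factor. That error changes the next samples, which change the next update.

We handle the loop with one potential, the excess CFM loss $\cE(\pi,m_k)$ of the current model $m_k$ on a comparison policy $\pi$. Let $p_k$ be the law generated by $m_k$ and $A_k$ the advantage. If the advantage is shifted by $\lambda\ge12$, we prove that a small step of size $\eta$ satisfies
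\[
\cE(\pi,m_{k+1})\le \cE(\pi,m_k)-\eta\,\E_\pi A_k-\eta\lambda\,\Res_k+\frac{3\eta}{\lambda}\bigl(1+\KL(\pi\|p_k)\bigr).
\]
Here $\E_\pi A_k$ is the reward gap to $\pi$, and $\Res_k\ge0$ is the mean error of the CFM estimate of the NLL. The residual enters with a favorable sign, so we never have to assume that it is small.

We prove three groups of results, collected in Table~\ref{tab:summary}.
\begin{itemize}
\item \textbf{Global convergence with a shift.} The iteration competes with every policy of finite initial excess loss at rate $O(1/\sqrt K)$, also in discounted Markov decision processes. When some policy of finite excess loss attains the maximal reward, one fixed shift gives convergence of the last iterate.
\item \textbf{The horizon of centered advantages.} Without a shift, the CFM ratio is a valid substitute for a time of order $\log(1/\delta)$, and in general no longer. The counterexample has three outcomes in the plane and covers every shift below the range of the reward.
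\item \textbf{An exact update for deterministic samplers.} If the proximal penalty is evaluated on the ODE trajectories, the CFM objective and the exact-likelihood objective produce the same new law.
\end{itemize}

\section{Related Work}

\paragraph{CFM losses as likelihoods.}
The likelihood-weighted denoising loss bounds the NLL of the stochastic sampler, with a gap equal to a divergence between path laws~\cite{song,huang}. Verd\'u~\cite{verdu} identified relative entropy with integrated excess denoising error. Han, Sun and Lin~\cite{han} gave the pointwise decomposition for the ODE likelihood. These results concern a given model or pair of models. Lemma~\ref{lem:elbo} restates the known facts that we use.

\paragraph{Forward-process policy optimization.}
DiffusionNFT~\cite{nft} and Tilt Matching~\cite{tilt} derive their updates for a calibrated old model. The latter proves the covariance formula for the tilted velocity and notes that regression errors compound over rounds. Reward-weighted flow matching is exact when each round is a complete refit~\cite{fan}. Other work characterizes fixed points~\cite{ram,ffm}, gives a common framework for matching updates~\cite{newton}, or proves approximate improvement given a small projection error~\cite{flag}. The shift itself is not new. ReFPO~\cite{refpo} adds an unweighted CFM loss to FPO, reports better stability, and leaves the online dynamics open. We know of no earlier global convergence theorem, or dimension-free stability theorem, for small CFM-ratio steps whose iterates are uncalibrated.

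\paragraph{Policy optimization with exact likelihoods.}
Our use of a comparison policy, a divergence potential and a transfer error follows the analysis of natural policy gradient by Agarwal, Kakade, Lee and Mahajan~\cite{aklm}, which builds on~\cite{kl}. That analysis differentiates the log-likelihood of the policy. Here the effect of an update on the generated law has no closed form, and the potential must be controlled without it.

\section{Preliminaries}

\subsection{Gaussian Paths and the Stochastic Sampler}

Outputs lie in a compact set $\cX\subset\R^d$, such as a range of pixel values or actions. For an endpoint $x$, the linear Gaussian path is $X_t=(1-t)x+tZ$ with $Z\sim\mathcal N(0,I_d)$. It has density $q_t^x$ and velocity $u_t^x(z)=(z-x)/t$. The pointwise CFM loss of a velocity field $v$ is the time integral of $w(t)\,\E|v(X_t,t)-u_t^x(X_t)|^2$, for a weight $w>0$.

We use the coordinates of stochastic localization~\cite{montanari}:
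\[
\tau=\frac{(1-t)^2}{t^2},\qquad Y_\tau=\frac{1-t}{t^2}X_t=\tau x+\sqrt\tau Z,\qquad m(Y_\tau,\tau)=X_t-t\,v(X_t,t).
\]
With the score-calibrated weight $w(t)=(1-t)/t$, the loss becomes $\frac12\int\E|x-m(Y_\tau,\tau)|^2d\tau$. A \emph{model} is any bounded Borel map $m:\R^d\times[0,\infty)\to\R^d$. No constant below depends on this bound, on $\cX$, or on $d$.

In these coordinates the standard reverse-time SDE is
\[
dY_\tau=m(Y_\tau,\tau)\,d\tau+dB_\tau,\qquad Y_0=0.
\]
Write $P^m$ for its path law. The output is $\Phi(Y)$, where $\Phi$ is any Borel map into $\cX$ that returns $\lim_{\tau\to\infty}Y_\tau/\tau$ whenever this limit exists and lies in $\cX$. The output law is $p^m$.

For a law $\pi$ on $\cX$, let $Q^\pi$ be the law of the noising path $Y_\tau=\tau X+B_\tau$ with $X\sim\pi$. We write $\E_\pi[\,\cdot\mid y]$ for the expectation given $Y_\tau=y$, that is, under the law proportional to $e^{\langle x,y\rangle-\tau|x|^2/2}\pi(dx)$. The CFM optimum for $\pi$ is $m^\pi=\E_\pi[X\mid y]$. The excess score-calibrated CFM loss of $m$ on $\pi$ is
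\[
\cE(\pi,m)=\tfrac12\|m-m^\pi\|_\pi^2,\qquad
\langle f,g\rangle_\pi=\E_{Q^\pi}\int_0^\infty\langle f,g\rangle(Y_\tau,\tau)\,d\tau .
\]

\begin{lemma}[Known likelihood identities~\cite{verdu,song,huang}]
\label{lem:elbo}
For each model $m$ there is a Borel function $D_m:\cX\to[0,\infty]$ such that, for all laws $\pi,p$ on $\cX$,
\[
\cE(\pi,m)=\KL(\pi\|p^m)+\E_\pi D_m,\qquad \cE(\pi,m^p)=\KL(\pi\|p).
\]
\end{lemma}

Appendix~\ref{app:elbo} recalls the argument. The variational gap $D_m(x)$ is the amount by which the CFM estimate exceeds the NLL at $x$. It plays the role of the residuals of~\cite{han} for the stochastic sampler.

\subsection{The CFM-Ratio Update}

Round $k$ uses a model $m_k$, a law $p_k$ of training samples, and a Borel advantage $A_k:\cX\to[-1,1]$ with $\E_{p_k}A_k=0$. The main example is $A_k=R-\E_{p_k}R$ for a reward $R:\cX\to[0,1]$. For a positive time weight $\omega$, the CFM log-ratio of a candidate $m$ is
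\[
\widehat\Delta(x)=\tfrac12\int\omega(\tau)\,\E\bigl[|x-m_k|^2-|x-m|^2\bigr]d\tau .
\]
Fix a \emph{shift} $\lambda\ge0$ and a step size $\eta>0$. Linearize the surrogate $\E_{p_k}[(\lambda+A_k)e^{\widehat\Delta}]$ at $m_k$, and subtract the penalty $\frac1{2\eta}\int\omega\,\E_{Q^{p_k}}|m-m_k|^2d\tau$. The maximizer does not depend on $\omega$. Allowing a bounded Borel regression error $\xi_k$, we obtain the iteration
\begin{equation}
\label{eq:update}
m_{k+1}=m_k+\eta\,\E_{p_k}\bigl[(\lambda+A_k(X))(X-m_k)\bigm| y\bigr]+\eta\,\xi_k .
\end{equation}
This is the function-space gradient step for the unclipped FPO and AWM objectives ($\lambda=0$) and for ReFPO ($\lambda>0$). With $\xi_k=0$ it is the exact minimizer of the explicit Tilt Matching loss. It is also the minimizer of the DiffusionNFT loss, with $\lambda+A_k=2r-1$ and $\eta=1/\beta$ in the notation of~\cite{nft}; see~\cite{art}. With exact ratios the shift would have no effect, because an exact ratio has mean one.

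A run is \emph{error-free} if $p_k=p^{m_k}$ and $\xi_k=0$ for all $k$. Its models are still uncalibrated in general. We measure other errors as follows.

\begin{assumption}[Accuracy relative to $\pi$]
\label{ass}
At round $k$, $\KL(\pi\|p_k)\le\cE(\pi,m_k)+\zeta$ and $\|\xi_k\|_\pi\le\varepsilon$, where $\zeta\ge0$ and $0\le\varepsilon\le1$.
\end{assumption}

By Lemma~\ref{lem:elbo}, an error-free run satisfies this for every $\pi$ with $\zeta=\varepsilon=0$. The second condition is a transfer error as in~\cite{aklm}. Replay reduces it to an error on the training law. Indeed, if $p_k=(1-\theta)p^{m_k}+\theta\mu$ and $\pi\le N\mu$, then $\zeta=-\log(1-\theta)$ works and $\|\xi_k\|_\pi^2\le(N/\theta)\|\xi_k\|_{p_k}^2$.

\section{A One-Step Inequality Between CFM Loss and Advantage}

The next theorem drives the global results. It assumes no relation between the model $m$ and the training law $p$.

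\begin{theorem}[A shifted step gains the advantage and the residual]
\label{thm:step}
Let $\lambda\ge12$ and $\eta\le1/(8\lambda)$. Let $|A|\le1$, $\E_pA=0$, and $m'=m+\eta\,\E_p[(\lambda+A)(X-m)\mid y]$. If $\cE(\pi,m)$ and $\KL(\pi\|p)$ are finite, then
\[
\cE(\pi,m')\le\cE(\pi,m)-\eta\,\E_\pi A-\eta\lambda\bigl(\cE(\pi,m)-\KL(\pi\|p)\bigr)+\frac{3\eta}{\lambda}\bigl(1+\KL(\pi\|p)\bigr).
\]
\end{theorem}

Appendix~\ref{app:step} gives the proof. The update is a conditional covariance plus a multiple of the calibration error $m-m^p$. By It\^o's formula the covariance contributes the advantage of $\pi$. The shift contributes the residual and a negative multiple of the squared calibration error. This square absorbs all the feedback terms at a cost of order $1/\lambda$.

\section{Shifted Setting: Global Convergence}

This section establishes the first column of Table~\ref{tab:summary}. For a comparison law $\pi$, put
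\[
\Res_k=\cE(\pi,m_k)-\KL(\pi\|p_k).
\]
Assumption~\ref{ass} gives $\Res_k\ge-\zeta$. When $p_k=p^{m_k}$, we have $\Res_k=\E_\pi D_{m_k}\ge0$.

\paragraph{General advantages: competing with every policy.}

\begin{theorem}[Global convergence from an uncalibrated model]
\label{thm:global}
Run \eqref{eq:update} with $\lambda\ge12$, $\eta\le1/(8\lambda)$, and any sequence of advantages. Let $\pi$ satisfy $V_0:=\cE(\pi,m_0)<\infty$, and suppose Assumption~\ref{ass} holds for $\pi$ in every round. Then, for every $K\ge1$,
\[
\min_{k<K}\bigl\{\E_\pi A_k+\lambda\Res_k\bigr\}\le(1+V_0)\Bigl(\frac1{\eta K}+\frac3\lambda+2\varepsilon\Bigr)+\zeta .
\]
Suppose also that $\zeta=0$, that $\E_\pi A_k\ge0$ for all $k$, and that $(3/\lambda+2\varepsilon)\eta K\le1$. Then the average of $\E_\pi A_k+\lambda\Res_k$ over $k<K$ is at most $3(1+V_0)/(\eta K)$.
\end{theorem}

See Appendix~\ref{app:global} for the proof. For a fixed reward, take $K\ge144$, $\lambda=\sqrt K$ and $\eta=1/(8\lambda)$. An error-free run then has a round $k<K$ with
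\[
\E_\pi R-\E_{p_k}R+\sqrt K\;\E_\pi D_{m_k}\le\frac{11(1+V_0)}{\sqrt K}.
\]
If $\pi$ is optimal, the likelihood residual on its samples is therefore $O((1+V_0)/K)$ at that round. By Lemma~\ref{lem:elbo}, $V_0=\KL(\pi\|p_0)+\E_\pi D_{m_0}$. The first term also appears in bounds for exact likelihoods. The initial error of the CFM estimate is simply added to it.

Because the advantages may change between rounds, the theorem also covers control. Consider a Markov decision process with states $c$, actions in $\cX$, rewards in $[0,1]$, discount $\gamma<1$, and expected return $J$. Let $d^\pi$ be the normalized discounted state distribution of a policy $\pi$. All conditional objects are assumed jointly measurable.

\begin{corollary}[Markov decision processes]
\label{cor:mdp}
Run \eqref{eq:update} in each state, with $p_k=p^{m_k}$ and with $A_k$ equal to $1-\gamma$ times the advantage function of $p_k$. Take $K\ge144$, $\lambda=\sqrt K$ and $\eta=1/(8\lambda)$. Let $\pi$ be any policy such that $V_0:=\E_{c\sim d^\pi}\cE(\pi,m_0)<\infty$ and $\E_{c\sim d^\pi}\|\xi_k\|_\pi^2\le\varepsilon^2\le1$ for all $k$. Then
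\[
J(\pi)-\max_{k<K}J(p_k)\le\frac{1+V_0}{(1-\gamma)^2}\Bigl(\frac{11}{\sqrt K}+2\varepsilon\Bigr).
\]
\end{corollary}

\paragraph{Attained rewards: a fixed shift suffices.}
The term $3/\lambda$ disappears when the best reward is attained, as with verifiable rewards.

\begin{theorem}[Convergence of the last iterate]
\label{thm:last}
Consider an error-free run with $A_k=R-\E_{p_k}R$ and $R:\cX\to[0,1]$. Suppose that
\[
F_0:=\inf\{\cE(\pi,m_0):\pi(R=1)=1\}<\infty .
\]
If $\lambda\ge243e^{F_0}$ and $\eta\le1/(8\lambda)$, then
\[
\eta\sum_{k=0}^\infty\bigl(1-\E_{p_k}R\bigr)\le2F_0 .
\]
In particular, $\E_{p_k}R\to1$.
\end{theorem}

Appendix~\ref{app:last} contains the proof. For comparison, the exact-likelihood flow $p_s\propto p_0e^{sR}$ has total gap $\int_0^\infty(1-\E_{p_s}R)\,ds=-\log p_0(R=1)$. This equals $F_0$ when $m_0$ is calibrated, so the bound is then within a factor two of exact training.

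\section{Centered Setting: A Logarithmic Horizon}

We turn to the second column of Table~\ref{tab:summary}, which concerns the usual choice $\lambda=0$.

\subsection{Tracking the Exact-Likelihood Iterates}

Let $\pi_0$ be any law, for example the pretraining distribution, and define
\begin{equation}
\label{eq:ideal}
\pi_{k+1}\propto(1+\eta A_k)\,\pi_k .
\end{equation}
This is the exact-likelihood step for the same advantages. It maximizes $\E_{\pi_k}[A_k\log(d\pi/d\pi_k)]-\KL(\pi_k\|\pi)/\eta$ over $\pi$. For a fixed reward and $\eta\le1/2$, the law $\pi_k$ is within a factor $e^{\pm\eta^2k}$ of the KL-regularized optimum, which is proportional to $\pi_0e^{\eta kR}$.

\begin{theorem}[Dimension-free stability]
\label{thm:track}
Run \eqref{eq:update} with $\lambda=0$, $\eta\le1/2$, and any sequence of advantages. Let $\delta=\cE(\pi_0,m_0)$, and suppose Assumption~\ref{ass} holds for $\pi_k$ at each round $k$. Then, for all $k$,
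\[
\cE(\pi_k,m_k)\le e^{12\eta k}\bigl(\sqrt\delta+\eta+\varepsilon+\sqrt\zeta\bigr)^2 .
\]
\end{theorem}

By Lemma~\ref{lem:elbo}, the left side equals $\KL(\pi_k\|p^{m_k})+\E_{\pi_k}D_{m_k}$. The theorem therefore bounds both the error in the generated law and the likelihood residual. If $\eta$, $\varepsilon$ and $\sqrt\zeta$ are at most $\sqrt\delta$, both are at most $16\sqrt\delta$ while $\eta k\le\frac1{24}\log(1/\delta)$. The main step, in Appendix~\ref{app:track}, shows that changing the sample law from $\pi$ to $p$ changes the update direction by at most $3\sqrt{2\KL(\pi\|p)}$, for every bounded advantage and in every dimension.

\subsection{Why Negative Weights Have No Global Guarantee}

\begin{theorem}[Arbitrarily long stalls]
\label{thm:stall}
For every $\lambda\in[0,1)$ there is a constant $C_\lambda$ with the following property. Let $\delta\in(0,1/4]$, $\eta\in(0,1/2]$ and $K\ge1$. There are a three-point set $\cX\subset\R^2$, a reward $R:\cX\to[0,1]$ with $R(x^\star)=1$, a law $\pi_0$ with $\pi_0(x^\star)\ge\delta^{C_\lambda}$, and a model $m_0$ such that
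\[
\tfrac12\|m_0-m^{\pi_0}\|_\pi^2=\delta\quad\text{for every law }\pi .
\]
With nearest-point rounding as $\Phi$, the error-free run with $A_k=R-\E_{p_k}R$ satisfies
\[
p_k(x^\star)\le\delta\quad\text{and}\quad\E_{p_k}R\le\frac{1+\lambda}2\qquad\text{for all }k\le K .
\]
In contrast, the iterates \eqref{eq:ideal} satisfy $\pi_k(x^\star)\ge1-\delta$ whenever $\eta k\ge C_\lambda\log(1/\delta)$.
\end{theorem}

Appendix~\ref{app:stall} gives the construction. The best outcome is rare and lies next to the worst one. Paths to it cross a region of negative weight, where the update amplifies the initial error until it blocks them.

The horizon in Theorem~\ref{thm:track} is thus sharp up to a constant factor. The diameter of the example grows with $K$, but its other parameters do not. In particular, the point mass at $x^\star$ has $V_0=O(\log(1/\delta))$, by Lemma~\ref{lem:elbo} and the triangle inequality. On the same instance, Theorem~\ref{thm:global} gives reward $0.99$ within $O(\log^2(1/\delta))$ rounds.

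\section{Deterministic Setting: An Exact Update}

Lemma~\ref{lem:elbo} is not available for the ODE sampler. Changing where the penalty is evaluated removes the need for it. We return to the time $t$ and allow outputs in all of $\R^d$.

Call $(\rho,v)$ a \emph{flow} if the following conditions hold on $\R^d\times(0,1]$. Both functions are continuous, and locally Lipschitz in space, locally uniformly in $t$. Each $\rho_t$ is a positive probability density, and $\rho_1$ is standard Gaussian. Finally, $\partial_t\rho+\nabla\cdot(\rho v)=0$ weakly and $\int_0^1\!\int|v|\rho_t<\infty$. By~\cite[Proposition~8.1.8]{ags}, the ODE with velocity $v$ then has a solution on $(0,1]$ from almost every starting point and carries $\rho_1$ to $\rho_t$. Its trajectories have finite expected length. Hence they converge as $t\downarrow0$, and the endpoint law $p$ has a finite mean.

Let $W=\lambda+A$, with $|A|\le1$ and $\E_pA=0$. Let $\widehat\Delta_{v'}$ be the CFM log-ratio between a candidate $v'$ and $v$, for any weight $w>0$. Consider the objective
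\begin{equation}
\label{eq:odeobj}
\E_p\bigl[W\,\widehat\Delta_{v'}\bigr]-\frac1\eta\int_0^1w(t)\,\E_{z\sim\rho_t}|v'(z,t)-v(z,t)|^2\,dt .
\end{equation}
The first term uses re-noised samples as before. The second uses the states that the sampler visited.

\begin{theorem}[Exactness for every flow]
\label{thm:ode}
Let $0<\eta<1$, $q_t=\E_p[W(X)q_t^X]$ and $j_t=\E_p[W(X)q_t^Xu_t^X]$. Suppose $\rho+\eta q>0$ everywhere, which always holds if $\lambda\ge1$. Then the integrand of \eqref{eq:odeobj} has the unique pointwise maximizer
\[
v'=\frac{\rho v+\eta j}{\rho+\eta q}.
\]
This is the velocity of a flow with endpoint law $p'=(1+\eta W)\,p/(1+\eta\lambda)$. The same $p'$ maximizes the exact-likelihood objective $\E_p[W\log(dp'/dp)]-\KL(p\|p')/\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:ode}, applies the marginalization argument of Lipman et al.~\cite{lipman} to a signed mixture that includes the sampler's own paths. For a fixed reward and $\lambda\ge1$, it also shows that iterating the update increases $\E_{p_k}R$ to the essential supremum of $R$ under $p_0$.

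\section{Conclusion}

On-policy training does not require an accurate CFM ratio. With a sufficient shift and the stochastic sampler, the excess CFM loss is a potential that yields global convergence and controls the likelihood residual. With centered advantages, the substitution is safe for a time logarithmic in the inverse pretraining error and can fail afterwards. For deterministic samplers, a penalty on the sampled trajectories restores the exact update.

The results concern updates in function space. Network approximation, finite batches and clipping enter only through the error $\xi_k$, and a larger shift may require larger batches to keep that error small. We do not know the smallest sufficient shift: it is at least $1$, while our upper bounds depend on $V_0$ or $F_0$. We also do not prove convergence of the unmodified update \eqref{eq:update} with an ODE sampler, unless that sampler satisfies Assumption~\ref{ass}.

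\begin{thebibliography}{99}\small
\bibitem{aklm} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{ram} A.~Bergmeister, S.~Jegelka, N.~N\"usken, C.~Domingo-Enrich and J.~Pidstrigach. Reinforce Adjoint Matching. arXiv:2605.10759, 2026.
\bibitem{ffm} D.~Blessing, O.~Celik and G.~Neumann. Reinforcement learning via fixed-point flow matching. arXiv:2610.12848, 2026.
\bibitem{fan} J.~Fan et al. Online reward-weighted fine-tuning of flow matching with Wasserstein regularization. \emph{ICLR}, 2025.
\bibitem{han} Y.~Han, H.~Sun and T.~Lin. When can conditional flow matching replace pointwise negative log-likelihood? arXiv:2608.28010, 2026.
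\bibitem{huang} C.-W.~Huang, J.~H.~Lim and A.~Courville. A variational perspective on diffusion-based generative models and score matching. \emph{NeurIPS}, 2021.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{flag} S.~Kim et al. FLAG: flow policy MaxEnt-RL by latent augmented guidance. arXiv:2605.30749, 2026.
\bibitem{newton} Z.~Li, Y.~Wang, P.~Giaretta and N.~Azizan. Newton Matching for generative modeling. arXiv:2609.05727, 2026.
\bibitem{lipman} Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{ls} R.~Liptser and A.~Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2001.
\bibitem{fpo} D.~McAllister et al. Flow matching policy gradients. arXiv:2507.21053, 2025.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
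\bibitem{tilt} P.~Potaptchik, C.-K.~Lee and M.~S.~Albergo. Tilt Matching for scalable sampling and fine-tuning. arXiv:2512.21829, 2025.
\bibitem{song} Y.~Song, C.~Durkan, I.~Murray and S.~Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans.\ Inform.\ Theory} 56, 2010.
\bibitem{art} Z.~Wan et al. DiffusionART: efficient, stable and scalable reinforcement of diffusion models. arXiv:2610.12572, 2026.
\bibitem{refpo} G.~Wang et al. ReFPO: reflow regularization for flow matching policy gradients. arXiv:2606.21086, 2026.
\bibitem{awm} S.~Xue, C.~Ge, S.~Zhang, Y.~Li and Z.-M.~Ma. Advantage Weighted Matching. arXiv:2509.25050, 2025.
\bibitem{nft} K.~Zheng et al. DiffusionNFT: online diffusion reinforcement with forward process. arXiv:2509.16117, 2025.
\end{thebibliography}

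\appendix
\section{Proofs}

For a bounded Borel function $A$ and a law $p$, write
\[
a^p=\E_p[A(X)\mid y],\qquad C^p=\E_p[A(X)(X-m^p)\mid y].
\]
Since $\cX$ is compact, both are smooth and bounded, and $C^p=\nabla_ya^p$. Adding a constant to $A$ does not change $C^p$.

\subsection{Proof of Lemma~\ref{lem:elbo}}
\label{app:elbo}

Under $Q^\pi$, the posterior of $X$ given the path up to time $\tau$ depends only on $Y_\tau$. By the innovation theorem~\cite[Chapter~7]{ls}, $Y_\tau-\int_0^\tau m^\pi(Y_s,s)\,ds$ is a Brownian motion. Equations with bounded drift and unit diffusion have unique weak solutions, so $Q^\pi=P^{m^\pi}$.

By Girsanov's theorem, the relative entropy of $Q^\pi$ with respect to $P^m$ on $[0,T]$ is $\frac12\E_{Q^\pi}\int_0^T|m-m^\pi|^2d\tau$. Letting $T\to\infty$ gives $\cE(\pi,m)=\KL(Q^\pi\|P^m)$.

Under $Q^\pi$ we have $\Phi(Y)=X$ almost surely. The chain rule for relative entropy gives the first identity, with
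\[
D_m(x)=\KL\bigl(Q^{\delta_x}\,\big\|\,P^m(\,\cdot\mid\Phi=x)\bigr).
\]
If $m=m^p$, then $P^m=Q^p$. Hence $p^m=p$ and $D_m=0$ $p$-almost everywhere, which gives the second identity. \qed

\subsection{Proof of Theorem~\ref{thm:step}}
\label{app:step}

\begin{lemma}[Covariance identities under a mismatched law]
\label{lem:ito}
Let $A$ be bounded with $\E_pA=0$, and let $\KL(\pi\|p)<\infty$. Put $a=a^p$, $C=C^p$ and $g=m^p-m^\pi$. Then
\begin{equation}
\label{eq:ito}
\langle g,C\rangle_\pi=-\E_\pi A,\qquad\|C-ag\|_\pi^2=\E_\pi A^2+\|ag\|_\pi^2 .
\end{equation}
In particular, $\|C\|_p^2=\E_pA^2$. If $\pi\le Np$, then also $\|ag\|_\pi^2\le80N\,\E_pA^2$.
\end{lemma}

\begin{proof}
The process $a_\tau=a(Y_\tau,\tau)$ starts at $0$ and is a bounded $Q^p$-martingale. It\^o's formula therefore gives $da=\langle C,dY-m^p\,d\tau\rangle$. Since $X=\Phi(Y)$, martingale convergence gives $a_\tau\to A(X)$ almost surely under $Q^p$, and hence under $Q^\pi\ll Q^p$.

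Under $Q^\pi$, with innovation $\widetilde B$, we have $da=\langle C,d\widetilde B\rangle-\langle C,g\rangle\,d\tau$. All coefficients are bounded, so
\[
\E a_T=-\E\int_0^T\langle C,g\rangle\,d\tau,\qquad
\E a_T^2=\E\int_0^T\bigl(|C-ag|^2-|ag|^2\bigr)\,d\tau .
\]
By Lemma~\ref{lem:elbo}, $\|g\|_\pi^2=2\KL(\pi\|p)<\infty$. Letting $T\to\infty$ proves the second identity in \eqref{eq:ito} and shows that $\|C\|_\pi<\infty$. The first identity then follows by dominated convergence. Taking $\pi=p$ gives $\|C\|_p^2=\E_pA^2$.

For the last claim, let $M=\E_p[d\pi/dp\mid y]\in(0,N]$. This is the density ratio of $Y_\tau$ under $Q^\pi$ and $Q^p$, and $\nabla_y\log M=-g$. Under $Q^p$, with its own innovation $\widetilde B$, we have $dM=-M\langle g,d\widetilde B\rangle$ and $da=\langle C,d\widetilde B\rangle$. The nonnegative process $a^2\sqrt M$ starts at $0$ and has drift
\[
\sqrt M\Bigl(|C|^2-\langle C,ag\rangle-\tfrac18|ag|^2\Bigr)\le\sqrt M\Bigl(5|C|^2-\tfrac1{16}|ag|^2\Bigr).
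\]
Taking expectations on $[0,T]$ and letting $T\to\infty$ gives
\[
\E_{Q^p}\int_0^\infty\sqrt M\,|ag|^2\,d\tau\le80\sqrt N\,\|C\|_p^2 .
\]
The claim follows because $\|ag\|_\pi^2=\E_{Q^p}\int_0^\infty M|ag|^2d\tau$ and $M\le\sqrt{NM}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Keep the notation of Lemma~\ref{lem:ito}. Put $e=m-m^p$ and $f=m-m^\pi=e+g$. Then $m'=m+\eta U$ with $U=C-(\lambda+a)e$. Using $|f|^2-|g|^2=|e|^2+2\langle g,e\rangle$, we obtain the pointwise identity
\[
\langle f,U\rangle=\langle g,C\rangle-\frac\lambda2\bigl(|f|^2-|g|^2\bigr)+\langle e,C-ag\rangle-\Bigl(\frac\lambda2+a\Bigr)|e|^2 .
\]
Since $|a|\le1$ and $\eta\le1/(8\lambda)$,
\[
\frac\eta2|U|^2\le\eta|C|^2+\eta(\lambda+1)^2|e|^2\le\frac{|C|^2}{8\lambda}+\Bigl(\frac\lambda8+\frac12\Bigr)|e|^2 .
\]
In the sum of these two displays, the coefficient of $|e|^2$ is at most $-3\lambda/8+3/2\le-\lambda/4$. Moreover, $\langle e,C-ag\rangle-\frac\lambda4|e|^2\le\frac1\lambda|C-ag|^2$. Thus
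\[
\tfrac12|f+\eta U|^2\le\tfrac12|f|^2+\eta\langle g,C\rangle-\frac{\eta\lambda}2\bigl(|f|^2-|g|^2\bigr)+\frac\eta\lambda\Bigl(|C-ag|^2+\tfrac18|C|^2\Bigr).
\]
Integrate under $Q^\pi$. Use $|C|^2\le2|C-ag|^2+2|ag|^2$, the identities \eqref{eq:ito}, and $\frac12\|g\|_\pi^2=\KL(\pi\|p)$. This gives
\begin{equation}
\label{eq:fine}
\cE(\pi,m')\le\cE(\pi,m)-\eta\,\E_\pi A-\eta\lambda\bigl(\cE(\pi,m)-\KL(\pi\|p)\bigr)+\frac{3\eta}{2\lambda}\bigl(\E_\pi A^2+\|ag\|_\pi^2\bigr).
\end{equation}
The theorem follows from $\E_\pi A^2\le1$ and $\|ag\|_\pi^2\le2\KL(\pi\|p)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:global} and Corollary~\ref{cor:mdp}}
\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Put $\Psi_k=1+\cE(\pi,m_k)$, $\Gamma_k=\E_\pi A_k+\lambda\Res_k-\zeta$, and $b=3/\lambda+2\varepsilon$. Let $V'=\cE(\pi,m_{k+1}-\eta\xi_k)$. If $\Psi_k$ is finite, Theorem~\ref{thm:step} and Assumption~\ref{ass} give
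\[
1+V'\le(1+3\eta/\lambda)\Psi_k-\eta\Gamma_k .
\]
By the triangle inequality and $\sqrt{2V'}\le V'+\frac12$,
\[
\Psi_{k+1}\le1+V'+\eta\varepsilon\sqrt{2V'}+\tfrac12\eta^2\varepsilon^2\le(1+\eta\varepsilon)(1+V').
\]
Hence every $\Psi_k$ is finite, and
\begin{equation}
\label{eq:rec}
\Psi_{k+1}\le(1+\eta b)\Psi_k-\eta\Gamma_k\qquad\text{whenever }\Gamma_k\ge0 .
\end{equation}
Suppose that $\Gamma_k>\Psi_0\bigl(1/(\eta K)+b\bigr)$ for all $k<K$. By induction, \eqref{eq:rec} gives $\Psi_k\le\Psi_0$ and $\Psi_{k+1}\le\Psi_k-\Psi_0/K$. Then $\Psi_K\le0$, which is impossible. This proves the first claim.

Under the additional hypotheses, every $\Gamma_k$ is nonnegative. Iterating \eqref{eq:rec} gives $0\le\Psi_K\le e^{b\eta K}\Psi_0-\eta\sum_{k<K}\Gamma_k$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mdp}]
The inequality of Theorem~\ref{thm:step} is affine in $\cE$, $\KL$ and $\E_\pi A$, so it may be averaged over $c\sim d^\pi$. The norm $(\E_c\|\cdot\|_\pi^2)^{1/2}$ satisfies the triangle inequality. The preceding proof therefore applies to the averaged quantities, with $\zeta=0$ and $\Res_k\ge0$. It remains to use the performance difference lemma~\cite{kl}. In our normalization it states that
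\[
J(\pi)-J(p_k)=(1-\gamma)^{-2}\,\E_{c\sim d^\pi}\E_{\pi(\cdot\mid c)}A_k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}
\label{app:last}

Let $F_k=\inf\{\cE(\pi,m_k):\pi(R=1)=1\}$ and $\Delta_k=1-\E_{p_k}R$. Assume inductively that $F_k\le F_0$. By Lemma~\ref{lem:elbo} and the Gibbs variational principle, the infimum is attained at
\[
\pi=e^{F_k-D_{m_k}}\one_{\{R=1\}}\,p_k\le e^{F_0}p_k .
\]
For this $\pi$ we have $\E_\pi A_k=\Delta_k$ and $\E_\pi A_k^2\le\Delta_k$. Also, $\E_{p_k}A_k^2\le\E_{p_k}(1-R)^2\le\Delta_k$. Apply \eqref{eq:fine}, discard the nonpositive residual term, and use the last claim of Lemma~\ref{lem:ito}:
\[
F_{k+1}\le\cE(\pi,m_{k+1})\le F_k-\eta\Delta_k+\frac{3\eta}{2\lambda}\,81e^{F_0}\Delta_k\le F_k-\frac\eta2\Delta_k .
\]
This closes the induction. Summing over $k$ and using $F_k\ge0$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:track}}
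\label{app:track}

\begin{lemma}[Stability of the update in the sample law]
\label{lem:cov}
If $|A|\le1$, then for all laws $\pi,p$ on $\cX$,
\[
\bigl\|\E_p[A(X)(X-m^\pi)\mid y]-C^\pi\bigr\|_\pi\le3\sqrt{2\KL(\pi\|p)} .
\]
\end{lemma}

\begin{proof}
Call the field on the left $G$, and put $g=m^p-m^\pi$. Then $G=C^p-C^\pi+a^pg$. Since $G$ is linear in $A$, we may assume $\sup|A|<1$.

Attach to $X$ a label $s\in\{-1,1\}$, drawn with probability $(1+sA(X))/2$. Let $\pi^s$ and $p^s$ be the laws of $X$ given the label, under $\pi$ and $p$. Put
\[
\alpha_s=\frac{1+sa^\pi}2,\qquad\beta_s=\frac{1+sa^p}2,\qquad g_s=m^{p^s}-m^{\pi^s}.
\]
Thus $\alpha_s$ and $\beta_s$ are the probabilities of the label given $Y_\tau=y$. Attaching the label leaves the relative entropy unchanged, so the chain rule gives $\sum_s\Pr_\pi(s)\,\KL(\pi^s\|p^s)\le\KL(\pi\|p)$. By Lemma~\ref{lem:elbo} and Bayes' rule, this reads
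\begin{equation}
\label{eq:label}
\sum_s\|\sqrt{\alpha_s}\,g_s\|_\pi^2\le\|g\|_\pi^2=2\KL(\pi\|p).
\end{equation}
For each value of $s$,
\[
C^p=2s\beta_s(m^{p^s}-m^p),\qquad C^\pi=2s\alpha_s(m^{\pi^s}-m^\pi).
\]
Average the first identity with weights $\alpha_s$ and the second with weights $\beta_s$. Subtracting gives $C^p-C^\pi=2\sum_ss\alpha_s\beta_s(g_s-g)$. Since $2\sum_ss\alpha_s\beta_s=a^\pi+a^p$,
\[
G=2\sum_ss\alpha_s\beta_sg_s-a^\pi g .
\]
By Cauchy--Schwarz, $|\sum_ss\alpha_s\beta_sg_s|^2\le\sum_s\alpha_s|g_s|^2$. Now \eqref{eq:label} gives $\|G\|_\pi\le3\|g\|_\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
We may assume $\delta<\infty$. Put $f_k=m_k-m^{\pi_k}$ and $n_k=\|f_k\|_{\pi_k}$. At round $k$, abbreviate $\pi=\pi_k$, $p=p_k$ and $A=A_k$, and let $G$ be as in Lemma~\ref{lem:cov}. From \eqref{eq:ideal} and \eqref{eq:update},
\[
m^{\pi_{k+1}}=m^\pi+\frac{\eta C^\pi}{1+\eta a^\pi},\qquad
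m_{k+1}=m_k+\eta\bigl(C^\pi+G-a^pf_k+\xi_k\bigr).
\]
Therefore
\[
f_{k+1}=(1-\eta a^p)f_k+\eta G+\eta\xi_k+\frac{\eta^2a^\pi C^\pi}{1+\eta a^\pi}.
\]
Lemma~\ref{lem:ito} gives $\|C^\pi\|_\pi^2=\mathrm{Var}_\pi(A)\le1$. Lemma~\ref{lem:cov} and Assumption~\ref{ass} give $\|G\|_\pi\le3(n_k+\sqrt{2\zeta})$. With $b=3\sqrt{2\zeta}+\varepsilon+2\eta$, it follows that
\[
\|f_{k+1}\|_{\pi_k}\le(1+4\eta)n_k+\eta b .
\]
Next, $\pi_{k+1}\le\frac{1+\eta}{1-\eta}\pi_k\le e^{4\eta}\pi_k$, so $n_{k+1}\le e^{2\eta}\|f_{k+1}\|_{\pi_k}$. Hence $n_{k+1}+b/4\le e^{6\eta}(n_k+b/4)$. Since $n_0=\sqrt{2\delta}$,
\[
\sqrt{\cE(\pi_k,m_k)}=\frac{n_k}{\sqrt2}\le e^{6\eta k}\Bigl(\sqrt\delta+\frac b{4\sqrt2}\Bigr)\le e^{6\eta k}\bigl(\sqrt\delta+\eta+\varepsilon+\sqrt\zeta\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stall}}
\label{app:stall}

\paragraph{The instance.}
Put $c=(1-\lambda)/8$, $\bar R=\lambda+4c=(1+\lambda)/2$, and $\beta=\sqrt{2\delta}$. Let $\kappa\in(0,1)$ be small and $\Lambda$ large. The three outcomes are
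\[
\begin{array}{c|ccc}
\text{label}&0&1&2\\\hline
\text{point}&(0,0)&(-\Lambda,0)&x^\star=(0,1)\\
\text{reward}&0&\bar R&1\\
\text{unnormalized mass under }\pi_0&c/2&1&c\kappa/2
\end{array}
\]
Let $m_0=m^{\pi_0}-(0,\beta)\one_{\{\tau\le1\}}$. Then $\frac12\|m_0-m^{\pi_0}\|_\pi^2=\delta$ for every $\pi$.

Set $L_0=1$, $L_1=e^{-\Lambda y_1-\Lambda^2\tau/2}$ and $L_2=e^{y_2-\tau/2}$. The point nearest to $y/\tau$ is the one with the largest $L_i$. The map $\Phi$ returns outcome $i\in\{1,2\}$ if $L_i$ is strictly largest for all large $\tau$, and outcome $0$ otherwise.

Under $p_j$, the posterior probability $h_j^i$ of outcome $i$ is proportional to $p_j(i)L_i$. Put
\[
r_j=\frac{p_j(2)}{p_j(0)},\qquad W_j^i=\lambda+A_j(i)\in[-1,2],\qquad\theta_j=\eta\sum_iW_j^ih_j^i\in[-\eta,1].
\]
By \eqref{eq:update}, $m_k=(-\Lambda\mu_k,\ \nu_k-\beta\alpha_k\one_{\{\tau\le1\}})$, where
\begin{equation}
\label{eq:three}
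\begin{gathered}
\mu_{j+1}=(1-\theta_j)\mu_j+\eta W_j^1h_j^1,\qquad
\nu_{j+1}=(1-\theta_j)\nu_j+\eta W_j^2h_j^2,\\
\alpha_{j+1}=(1-\theta_j)\alpha_j .
\end{gathered}
\end{equation}
Here $\alpha_0=1$, and $\mu_0,\nu_0$ are the posterior probabilities of outcomes $1,2$ under $\pi_0$. Along the sampler of $m_k$,
\begin{equation}
\label{eq:L}
\frac{dL_1}{L_1}=\Lambda^2\mu_k\,d\tau-\Lambda\,dB^1,\qquad
\frac{dL_2}{L_2}=\bigl(\nu_k-\beta\alpha_k\one_{\{\tau\le1\}}\bigr)d\tau+dB^2 .
\end{equation}

\paragraph{The choice of $\kappa$.}
Define
\[
N_k=\kappa e^{25\eta k},\qquad b_k=\tfrac\beta2(1+c\eta)^k,\qquad
s_k=\min\bigl\{6N_k,\ (1+6N_k)e^{-b_k/2}\bigr\}.
\]
Bounding the minimum by the geometric mean gives $s_k\le7\sqrt\kappa\,e^{25\eta k-b_k/4}$. Also, $b_k\ge\frac\beta2e^{c\eta k/2}$, and $e^{-b/4}b^{52/c}$ is bounded for $b>0$. Hence $s_k\le C\sqrt\kappa\,\delta^{-26/c}e^{-\eta k}$, where $C$ depends only on $\lambda$. Since $\delta\le1/4$, we can take $\kappa=\delta^{C'}$, with $C'$ depending only on $\lambda$, so that
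\begin{equation}
\label{eq:small}
\kappa+\sup_ks_k+\eta\sum_ks_k\le c\delta/100 .
\end{equation}
The bound on $\pi_0(x^\star)$ follows. Each step of \eqref{eq:ideal} multiplies the odds of $x^\star$ against either other outcome by at least $1+\eta(1-\bar R)/2$. This proves the claim about $\pi_k$.

\paragraph{The induction.}
We show that for every $k$ there is $\gamma_k>0$, independent of $\Lambda$, such that for all sufficiently large $\Lambda$,
\begin{equation}
\label{eq:hyp}
p_k(1)\ge1-2c,\qquad p_k(0)\ge\gamma_k,\qquad r_k\le2s_k .
\end{equation}
These bounds give $p_k(2)\le r_k\le\delta$. Since $r_k\le1$ and $\bar R\ge1/2$, they also give
\begin{equation}
\label{eq:reward}
\lambda+2c\le\E_{p_k}R\le\bar R .
\end{equation}
The theorem follows by choosing one $\Lambda$ for all $k\le K$. Fix $k\ge0$, and assume \eqref{eq:hyp} for all $j<k$.

\paragraph{Step 1: bounds on the drift.}
By \eqref{eq:reward}, $W_j^0\le-2c$ and $W_j^1,W_j^2\ge0$ for $j<k$. Hence $\mu_j,\nu_j,\alpha_j\ge0$ for $j\le k$. We claim that for some $M\ge1$ independent of $\Lambda$,
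\begin{align}
&\mu_k\le ML_1,\quad|1-\mu_k|\le M\frac{1+L_2}{L_1},\quad\nu_k+\beta\alpha_k\le M,\quad\nu_k\le N_kL_2;\label{eq:d1}\\
&\mu_k\ge\frac{L_1}{L_1+c}\quad\text{where }L_2\le e;\label{eq:d2}\\
&\nu_k-\beta\alpha_k\le-b_k\quad\text{where }L_2\le e^2\text{ and }L_1\le1/M.\label{eq:d3}
\end{align}

The first three bounds in \eqref{eq:d1} hold initially. They propagate through \eqref{eq:three} because $h_j^1\le L_1/\gamma_j$, $h_j^0+h_j^2\le2(1+L_2)/L_1$, and
\[
1-\mu_{j+1}=(1-\theta_j)(1-\mu_j)+\eta(W_j^0h_j^0+W_j^2h_j^2).
\]
For the fourth, $\nu_0\le\kappa L_2$ and $h_j^2\le r_jL_2\le12N_jL_2$. Inductively, $\nu_{j+1}\le(1+25\eta)N_jL_2\le N_{j+1}L_2$.

Where $L_2\le e$, \eqref{eq:small} gives $W_j^0h_j^0+W_j^2h_j^2\le h_j^0(-2c+2r_jL_2)\le0$. Thus $\theta_j\le\eta W_j^1h_j^1\in[0,1]$, and so $\mu_{j+1}\ge\min\{\mu_j,1\}$. Since $\mu_0\ge L_1/(L_1+c)$ there, \eqref{eq:d2} follows.

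For \eqref{eq:d3}, enlarge $M$ so that $M\ge2/(c\gamma_j)$ for all $j<k$. In the stated region, $h_j^1+h_j^2\le c$, so the posterior mean reward is at most $c$. By \eqref{eq:reward}, $\theta_j\le-c\eta$, and hence $\alpha_j\ge(1+c\eta)^j$ for $j\le k$. Dividing the recursion for $\nu$ by $\alpha_{j+1}$ and using \eqref{eq:small} gives
\[
\frac{\nu_k}{\alpha_k}\le e^2\Bigl(\kappa+2\eta\sum_{j<k}r_j\Bigr)\le\frac\beta2 .
\]
This proves \eqref{eq:d3}.

\paragraph{Step 2: the first coordinate decides quickly.}
All probabilities now refer to $P^{m_k}$. Fix a large level $\ell$. We write $o(1)$ for a deterministic quantity that vanishes when first $\Lambda\to\infty$ and then $\ell\to\infty$. Let $T$ be the first time at which $|\log L_1|=\ell$, or $|\log L_2|=1$, or $\tau=1/2$. Let $E_\pm$ be the event $\log L_1(T)=\pm\ell$.

By \eqref{eq:L}, the process $H=L_1/(L_1+c)$ satisfies
\[
dH=H(1-H)\bigl[\Lambda^2(\mu_k-H)\,d\tau-\Lambda\,dB^1\bigr].
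\]
By \eqref{eq:d2}, $H$ is a submartingale up to $T$, and $H^2$ has drift at least $\Lambda^2H^2(1-H)^2$. Therefore $\E T\le C(\ell,c)/\Lambda^2$. The process $\log L_2$ has unit diffusion and drift bounded by $M+1$, so $\Pr(E_+\cup E_-)=1-o(1)$.

By \eqref{eq:d1} and It\^o's formula, $e^{-2ML_1}$ is also a submartingale. Optional stopping for these two bounded submartingales gives
\begin{equation}
\label{eq:branch}
\Pr(E_+)\ge1-c-o(1),\qquad\Pr(E_-)\ge e^{-2M}-o(1).
\end{equation}

\paragraph{Step 3: the decision persists.}
On $E_+$, consider $Z=\log L_1$ and $Z'=\log(L_1/L_2)$. Both are at least $\ell-1$ at time $T$. While both exceed $\ell/2$, \eqref{eq:d1} shows that each has drift at least $\Lambda^2/4$ and variance rate at most $2\Lambda^2$, provided $\ell$ and $\Lambda$ are large. Thus $e^{-Z/4}$ and $e^{-Z'/4}$ are supermartingales until one of $Z,Z'$ reaches $\ell/2$. This happens with conditional probability $o(1)$. If it does not happen, the output is $1$.

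On $E_-$, the drift of $Z$ is at most $-\Lambda^2/4$ while $Z\le-\ell/2$. The same argument applied to $e^{Z/4}$ shows that $Z$ stays below $-\ell/2$ forever, with conditional probability $1-o(1)$. In that case the output is not $1$.

\paragraph{Step 4: the best outcome is blocked.}
Since $\nu_k\le N_kL_2$, the process $1-e^{-2N_kL_2}$ is a bounded supermartingale. Hence $L_2$ converges in $[0,\infty]$. The limit is $0$ or $\infty$, because $\log L_2$ has bounded drift and unit diffusion. Output $2$ requires the limit $\infty$. So, for every bounded stopping time $S$,
\begin{equation}
\label{eq:hit}
\Pr(\text{output }2\mid\mathcal F_S)\le2N_kL_2(S).
\end{equation}
At $S=T$ this is at most $6N_k$.

For a second bound, work on $E_-$. Let $T'$ be the first time after $T$ at which $L_2=e^2$, or $Z=-\ell/2$, or $\tau=1$. By \eqref{eq:d3}, both $L_2^{2b_k}$ and $e^{b_k(\tau-T)}L_2$ are supermartingales on $[T,T']$. Since $L_2(T)\le e$ and $T\le1/2$,
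\[
\Pr\bigl(L_2(T')=e^2\mid\mathcal F_T\bigr)\le e^{-2b_k},\qquad
\E\bigl[L_2(T')\one_{\{T'=1\}}\mid\mathcal F_T\bigr]\le e^{1-b_k/2}.
\]
The exit through $Z=-\ell/2$ has conditional probability $o(1)$. Applying \eqref{eq:hit} at $T'$ bounds the conditional probability of output $2$ by $(1+6N_k)e^{-b_k/2}+o(1)$. On $E_-$, this probability is therefore at most $s_k+o(1)$.

Combining Steps 2--4 gives
\[
p_k(1)\ge1-c-o(1),\qquad p_k(2)\le s_k\Pr(E_-)+o(1),\qquad p_k(0)\ge(1-s_k)\Pr(E_-)-o(1).
\]
The numbers $M$ and $s_k\in(0,1/4]$ do not depend on $\ell$ or $\Lambda$. By \eqref{eq:branch}, taking $\ell$ large and then $\Lambda$ large proves \eqref{eq:hyp}, with $\gamma_k=e^{-2M}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:ode}}
\label{app:ode}

At each point $(z,t)$, the integrand of \eqref{eq:odeobj} equals
\[
-\frac{w(t)}\eta\Bigl[(\rho+\eta q)|v'|^2-2\langle v',\rho v+\eta j\rangle\Bigr]
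\]
plus terms that do not involve $v'$. This is strictly concave in $v'$ and has the stated maximizer.

Put $\rho'=(\rho+\eta q)/(1+\eta\lambda)$. Since $\E_pW=\lambda$, each $\rho'_t$ is a positive probability density. Every $q_1^x$ is standard Gaussian, so $\rho'_1$ is too. Each pair $(q^x,u^x)$ solves the continuity equation, and averaging gives $\partial_tq+\nabla\cdot j=0$. Since $\rho'v'=(\rho v+\eta j)/(1+\eta\lambda)$, the pair $(\rho',v')$ solves it as well.

We also have $\int_0^1\!\int|j_t|\le(\lambda+1)\,\E|Z-X|<\infty$. For $t$ bounded away from $0$, the functions $q_t^x(z)$ and $q_t^x(z)u_t^x(z)$ and their $z$-derivatives are $O(1+|z|+|x|)$. As $p$ has a finite mean, $q$ and $j$ are continuous and locally Lipschitz in space, locally uniformly in $t$. The same then holds for $\rho'$ and $v'$. Thus $(\rho',v')$ is a flow.

As $t\downarrow0$, $\rho_t\to p$ and $q_t\to Wp$ weakly. The endpoint law of the new flow is therefore $p'=(1+\eta W)p/(1+\eta\lambda)$. At a law $\tilde p$ equivalent to $p$, the exact objective equals $\eta^{-1}\E_p[(1+\eta W)\log(d\tilde p/dp)]$. This is a constant minus $\eta^{-1}(1+\eta\lambda)\KL(p'\|\tilde p)$, so it is maximized at $p'$.

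Finally, iterate with $\lambda\ge1$ and $A_k=R-\E_{p_k}R$, and put $\eta'=\eta/(1+\eta\lambda)$. Then $p_{k+1}=(1+\eta'A_k)p_k$, so each round raises the mean reward by $\eta'\mathrm{Var}_{p_k}(R)$. Let $r_\infty$ be its limit. For any $\sigma>0$, the mass of $\{R\ge r_\infty+\sigma\}$ is multiplied by at least $1+\eta'\sigma$ in every round, so it must be zero under $p_0$. Since $p_k\ll p_0$, it follows that $r_\infty$ is the essential supremum of $R$ under $p_0$. \qed

\end{document}
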